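# TALLY: Recovering the Lost Propensities of Generated Treatments from the Sampler's Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

When the model that generated a treatment is retired and the state it used is lost, replaying a newer model cannot identify causal effects. We show that the sampler's random seed can. Under Gumbel-max sampling, seeds identify the joint law of the outcome and the lost propensity of the whole response, with arbitrary hidden confounding. Estimation is expensive, however. For long responses of $T$ tokens and a bounded likelihood ratio, evaluating a new generator to accuracy $\varepsilon$ takes $T^{(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)}$ observations, and no monotone token-by-token sampler does better. We remove this barrier with TALLY, a one-pass sampler that preserves the output distribution and carries one number between tokens. Its seed yields exactly unbiased importance weights for targets chosen later, without the historical model or its inputs. If the likelihood ratio lies in $[1/C,C]$, then $O(C^4/\varepsilon^2)$ observations suffice for every length and vocabulary. If the ratio is only bounded above, $O(C^2T/\varepsilon^2)$ suffice, which is optimal among all one-pass samplers when $T\ge C\ge2$. The weights also give finite-sample confidence intervals that are valid without any sensitivity parameter.

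## 1 Introduction

What must a generative system keep so that its logs can later support causal inference? Suppose an assistant writes each reply from retrieved personal information that is then deleted. Months later the model has been replaced. An analyst holds the questions, replies and user outcomes, and wants to know how the new model would have performed. The deleted information influenced both replies and outcomes, and the probabilities of the old replies cannot be recomputed.

Anonymous (2026) calls this the mechanism-provenance problem. For a choice between two candidates, that paper proves that unlimited replay of the current selector leaves the effect unidentified. Its method, DRIFT, assumes a *bridge* bounding the discrepancy between the old and new selectors, and returns an interval whose width generally stays positive with unlimited data. It recommends archiving probabilities and model versions, or paying for historical audits.

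We study a different record. A system can derive the randomness for every request from one secret key and a request identifier. Keyed randomness also underlies text watermarks. The resulting seed is independent of the user, the hidden state and the model. Read together with the response, however, it carries information about how probable that response was. We determine how much:

1. **Seeds restore identification.** With Gumbel-max seeds, everything identified from logged propensities is identified without them (Theorem 3.1).
2. **Standard samplers have a quasi-polynomial cost.** We find the sharp exponent for Gumbel-max sampling. The lower bound also covers inverse-transform and tournament sampling (Section 4).
3. **A sampler with one number of memory removes that cost.** TALLY gives exact weights whose variance under a bridge does not depend on response length. Under one-sided coverage it is minimax optimal among one-pass samplers (Section 5). Its confidence intervals need no prespecified bridge (Section 6).

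Table 1 summarizes the rates. Section 2 discusses earlier work, Sections 3 to 6 state the results, and Appendix A proves them. The paper is theoretical and reports no experiments.

| Retained with the log | Two-sided bridge | One-sided coverage |
|---|---|---|
| Nothing | not identified | not identified |
| Gumbel-max seed | $T^{(1+o(1))k_\varepsilon}$ | at least $T^{(1-o(1))k_\varepsilon}$ |
| TALLY seed | $\Theta(\varepsilon^{-2})$ | $\Theta(T\varepsilon^{-2})$ |
| Propensity of every response | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |

Table 1: **Sample size for accuracy $\varepsilon$ at a fixed ratio bound $C\ge2$.** Here $k_\varepsilon=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The second row uses the regime of Corollary 4.3.

## 2 Related Work

**Generated treatments.** Athey et al. (2026) identify effects of content features using logged probability ratios or fresh draws from the historical algorithm. Anonymous (2026) removes both and obtains partial identification, building on marginal sensitivity analysis (Tan, 2006; Dorn & Guo, 2023). We add the seed to that paper's data and extend its candidate pairs to whole responses. Its impossibility theorem concerns data without seeds and is consistent with our results.

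**Confounded policy evaluation and instruments.** Existing approaches use proxies for the hidden state (Tennenholtz et al., 2020), sensitivity bounds (Kallus & Zhou, 2020), or a separate experiment (Jin & Syrgkanis, 2026). A seed is an instrument. Identification from instrument values that force a treatment is classical (Heckman, 1990; Manski, 1990), and it already handles a single binary choice. Applied token by token, it can discard all but an exponentially small fraction of the data. Our estimators avoid forcing.

**Watermarks and seeded generation.** Distribution-preserving watermarks use Gumbel-max sampling (Aaronson & Kirchner, 2023), inverse transforms (Kuditipudi et al., 2024), or tournaments (Dathathri et al., 2024). The law of the winning Gumbel-max coordinate appears in Fernandez et al. (2023), and recent work uses it for detection (Ma, 2026). Oberst & Sontag (2019) use Gumbel noise to compute counterfactuals in a given model. Zamir (2024) hides a chosen message in text of sufficient entropy. Our message is the probability of the response itself. It is unknown until generation ends and must be recoverable in expectation at every entropy level. We know of no earlier construction that recovers importance weights for whole responses from a seed.

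**Techniques.** TALLY adapts the two-candidate match of Dathathri et al. (2024). Its scores are random features for the Laplace kernel, in the spirit of Rahimi & Recht (2007). Section 4 uses unbiased estimation of approximating polynomials, as in Cai & Low (2011). Section 6 combines one-sided bounds for $Y$ and $1-Y$, a standard device in off-policy inference (Waudby-Smith et al., 2024).

## 3 Seeded Traces and Provenance Identification

We first define the observation model. We then show that Gumbel-max seeds identify the distribution of the missing propensity log (Theorem 3.1).

A response is a string $a\in\mathcal V^T$ over a finite alphabet, padded if necessary. A unit has logged context $Z$, lost state $U$, and potential outcomes $Y(a)\in[0,1]$, with arbitrary joint law. The historical generator $p(a\mid Z,U)$ is unknown. The target generator $q(a\mid Z)$ is known, as under unlimited replay, and is chosen independently of the evaluation data. The estimand is
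$$\theta=\mathbb E\sum_a q(a\mid Z)Y(a).$$

A **one-pass sampler** has a seed $\xi$ and private coins, both independent of the unit. At step $t$ it receives the historical next-token law $p_t$ at the current prefix and emits $A_t$. It may use $Z$ and remember everything it has received, but it is not told $q$. Averaged over seed and coins, its output must have law $p$ for every generator $p$.

We observe $n$ iid traces $(Z,A,Y,\xi)$, where $Y=Y(A)$. Let $q_t$ be the target next-token law at the realized prefix, and write
$$P_t=\prod_{s\le t}p_s(A_s),\qquad Q_t=\prod_{s\le t}q_s(A_s),\qquad L=Q_T/P_T.$$
Put $\mathcal F_0=\sigma(Z,U,Y(\cdot))$ and $\mathcal F=\sigma(\mathcal F_0,A)$. Summing over the support of $p$ gives
$$\mathbb E[YL]\le\theta,\qquad \mathbb E[(1-Y)L]\le1-\theta,\tag{1}$$
with equality when $q\ll p$ almost surely. The weight $L$ is unobserved.

For $C>1$ we consider two conditions, each required almost surely for every $a$:
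$$\textbf{coverage: } q(a\mid Z)\le C\,p(a\mid Z,U),\qquad\textbf{bridge: } \frac{p(a\mid Z,U)}{C}\le q(a\mid Z)\le C\,p(a\mid Z,U).$$
For a binary pair, DRIFT's log-odds bridge of radius $\log C$ implies our bridge.

Fix a sampler, $T$ and $C$. Let $N_{\rm br}(\varepsilon)$ be the least $n$ such that, for every alphabet and $q$, some estimator of $\theta$ has root mean squared error at most $\varepsilon$ under every law satisfying the bridge. Define $N_{\rm cov}(\varepsilon)$ likewise for coverage.

The **Gumbel-max sampler** uses iid standard exponentials $\xi_{t,v}$ and sets $A_t=\arg\min_v\xi_{t,v}/p_t(v)$.

**Theorem 3.1 (Seeds identify the lost propensity law).** *Under Gumbel-max sampling,*
$$\sum_{t=1}^T\log\xi_{t,A_t}=\log P_T+\sum_{t=1}^T\log M_t,\tag{2}$$
*where the $M_t$ are iid standard exponentials independent of $\mathcal F$. The law of a trace determines the joint law of $(Z,A,Y,P_T)$. In particular, $\theta$ is identified whenever $q\ll p$ almost surely.*

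The seed measures the lost log-propensity with noise of known distribution. For a single pair, the forcing argument gives a simpler formula. The variable $S=\xi_{1,1}/(\xi_{1,0}+\xi_{1,1})$ is uniform, and $A=\mathbf 1\{S<p_1(1)\}$. Given DRIFT's envelope $0<p_L(Z)\le p_1(1)\le p_U(Z)<1$,
$$\mathbb E\{Y(1)-Y(0)\}=\mathbb E\left[Y\left(\frac{\mathbf 1\{S<p_L\}}{p_L}-\frac{\mathbf 1\{S>p_U\}}{1-p_U}\right)\right].$$
DRIFT's interval therefore collapses to a point once the seed is available. The remaining difficulty is response length.

## 4 The Cost of Standard Samplers

Polynomial deconvolution of (2) gives an upper bound (Theorem 4.1). A lower bound for a broad class of samplers matches its exponent (Theorem 4.2 and Corollary 4.3).

Let $\Gamma$ be Euler's gamma function. Define polynomials $e_j$ and observable weights $W^{(k)}$ by
$$\frac{e^{zx}}{\Gamma(1-z)^T}=\sum_{j\ge0}e_j(x)z^j,\qquad X=\log Q_T-\sum_t\log\xi_{t,A_t},\qquad W^{(k)}=\sum_{j=0}^ke_j(X).$$

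**Theorem 4.1 (Gumbel-max estimation).** *Under Gumbel-max sampling and the bridge, for $1\le k\le T$,*
$$\big|\mathbb E[YW^{(k)}]-\theta\big|\le\frac{C(\log C)^{k+1}}{(k+1)!},\qquad \mathbb E\big[(W^{(k)})^2\big]\le2\sqrt C\,(29T/k)^k.$$

Call a sampler **local** if its seed has independent coordinates $\xi_1,\dots,\xi_T$ and it draws $A_t$ from a kernel $\kappa_t(\cdot\mid p_t,\xi_t,\mathsf H_t)$, where $\mathsf H_t=(Z,A_{<t},\xi_{<t})$. For every $p_t$ and $\mathsf H_t$, the kernel must average to $p_t$ over $\xi_t$. Such a sampler keeps no record of earlier probabilities.

A local sampler is **monotone** if, on the alphabet $\{0,1\}$, $\kappa_t(1\mid p_t,\xi_t,\mathsf H_t)$ is nondecreasing in $p_t(1)$. Gumbel-max and inverse-transform samplers are monotone. So are multilayer pairwise tournaments, since each layer maps $x=p_t(1)$ to $x^2$, $x$, or $1-(1-x)^2$.

**Theorem 4.2 (Barrier for local samplers).** *Let $1\le k\le T$, $d=1-C^{-1/k}$, and $\varepsilon\le(d/4)^k/8$. Then*
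$$\frac1{64\varepsilon^2}\left(\frac{d\lfloor T/k\rfloor}{4}\right)^k$$
*is a lower bound on $N_{\rm br}(\varepsilon)$ for every monotone sampler, and on $N_{\rm cov}(\varepsilon)$ for every local sampler.*

**Corollary 4.3 (Sharp exponent).** *Fix $C>1$. Let $\varepsilon\to0$ and $\log T/\log\log(1/\varepsilon)\to\infty$. For Gumbel-max sampling,*
$$N_{\rm br}(\varepsilon)=T^{(1+o(1))k_\varepsilon}.$$
*Every monotone sampler has $N_{\rm br}(\varepsilon)\ge T^{(1-o(1))k_\varepsilon}$, and every local sampler has $N_{\rm cov}(\varepsilon)\ge T^{(1-o(1))k_\varepsilon}$.*

Under the bridge, each fixed accuracy costs a polynomial in $T$, but the degree grows without bound as the accuracy improves. The lower bound applies to all estimators, including those that use the entire seed. Avoiding it requires a different sampler.

## 5 TALLY: Exact Weights from a Seed

TALLY writes the running probability of the response into the dependence between tokens and seed. The resulting weights are exactly unbiased (Theorem 5.1), and their sample complexity under coverage is optimal (Theorem 5.2).

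A match between two random candidates can influence a token only when the candidates differ. Its signal is therefore attenuated by the unknown factor $1-p_t(A_t)$. That is exactly the factor in the telescoping identity
$$\frac1{P_T}=1+\sum_{t=1}^T\frac{1-p_t(A_t)}{P_t}.\tag{3}$$
We arrange for token $t$ to carry the $t$-th term.

A *telegraph signal* is $\sigma(x)=s(-1)^{N(x)}$ for $x\ge0$, where $s$ is a fair sign and $N$ is an independent Poisson process of rate $1/2$. It satisfies
$$\mathbb E\sigma(x)=0,\qquad\mathbb E[\sigma(x)\sigma(y)]=e^{-|x-y|}.\tag{4}$$
The seed coordinate $\xi_t$ consists of a uniform variable $G_t\in(0,1)$ and a telegraph signal $\sigma_{t,v}$ for each token $v$, all independent.

**Algorithm 1 (TALLY).** Set $P_0=1$. For $t=1,\dots,T$:

1. Let $v^*$ maximize $p_t$, and put $g_t=\min\{1,2(1-p_t(v^*))\}$. If $G_t>g_t$, emit $v^*$ and go to step 4.
2. For each $v$ with $p_t(v)>0$, define
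$$r(v)=\frac{p_t(v)-(1-g_t)\mathbf 1\{v=v^*\}}{g_t},\qquad b(v)=\frac{p_t(v)(1-p_t(v))}{2g_t\,r(v)(1-r(v))},$$
$$c(v)=b(v)\,\sigma_{t,v}\big(-\log\{P_{t-1}p_t(v)\}\big).$$
3. Draw $v,v'$ independently from $r$. Emit $v$ with probability $\frac12+\frac14\{c(v)-c(v')\}$, and otherwise emit $v'$.
4. Set $P_t=P_{t-1}p_t(A_t)$.

The sampler uses one model evaluation per token and knows neither $q$ nor $C$. Step 1 confines the randomness of a nearly deterministic token to a rare event, which the analyst can recognize. This is what removes $T$ from the variance under a bridge.

The analyst sets $W=0$ if $Q_T=0$, and otherwise computes
$$W=Q_T+4C\sum_{t=1}^T\frac{Q_T}{Q_t}\,\mathbf 1\{G_t\le h_t\}\,\sigma_{t,A_t}\!\left(\log\frac C{Q_t}\right).\tag{5}$$
Write $W_{\rm cov}$ for the choice $h_t=1$, and $W_{\rm br}$ for $h_t=\min\{1,2C^2(1-q_t(A_t))\}$.

**Theorem 5.1 (Exact recovery of importance weights).** *TALLY is a one-pass sampler with output law $p$. For every alphabet and length:*

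*(i) For arbitrary $p$ and $q$, both weights satisfy $0\le\mathbb E[W\mid\mathcal F]\le L$.*

*(ii) Under coverage, $\mathbb E[W_{\rm cov}\mid\mathcal F]=L$ and $\mathbb EW_{\rm cov}^2\le17C^2T$.*

*(iii) Under the bridge, $\mathbb E[W_{\rm br}\mid\mathcal F]=L$ and $\mathbb EW_{\rm br}^2\le65C^4$.*

*In (ii) and (iii) the sample mean of $YW$ is unbiased for $\theta$. Hence*
$$N_{\rm cov}(\varepsilon)\le\lceil17C^2T/\varepsilon^2\rceil,\qquad N_{\rm br}(\varepsilon)\le\lceil65C^4/\varepsilon^2\rceil.$$

Unbiasedness holds conditionally on the hidden state, the response and the outcome. Thus $W$ can replace $L$ in any importance-weighted estimating equation. For a binary pair with $0<q(1\mid Z)<1$, the score $(2A-1)YW/q(A\mid Z)$ estimates DRIFT's contrast.

**Theorem 5.2 (Optimality among one-pass samplers).** *Let $\varepsilon\le1/48$. Every one-pass sampler, with any seed and any memory, has $N_{\rm br}(\varepsilon)\ge1/(64\varepsilon^2)$. If $T\ge C\ge2$, it also has*
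$$N_{\rm cov}(\varepsilon)\ge\frac{C^2T}{18432\,\varepsilon^2}.$$

In this range the optimal sample size under coverage is $\Theta(C^2T/\varepsilon^2)$, with universal constants. Under a bridge, the seed matches a complete propensity log up to a factor depending only on $C$.

## 6 Inference without a Prespecified Bridge

If the bridge fails, the conditional mean of $W$ can only fall below $L$. The shortfall of $\mathbb EW$ from one then bounds the bias, and the data reveal that shortfall. Theorem 6.1 turns this into a confidence interval.

Let $H$ be expression (5) with every telegraph value replaced by $1$, and let $H=0$ if $Q_T=0$. For $j\ge1$, let $W_j,H_j$ be the bridge versions computed with $C=2^j$. Write $\mathbb P_n$ for the sample mean. For $\alpha\in(0,1)$, define
$$\alpha_j=\frac{\alpha}{2j(j+1)},\qquad\lambda_j=8^{-j}\sqrt{\frac{\log(1/\alpha_j)}n},\qquad\Delta_j=\lambda_j\mathbb P_nH_j^2+\frac{\log(1/\alpha_j)}{n\lambda_j},$$
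$$\mathcal I=\bigcap_{j\ge1}\Big[\mathbb P_n(YW_j)-\Delta_j,\ \ 1-\mathbb P_n\{(1-Y)W_j\}+\Delta_j\Big].$$

**Theorem 6.1 (Validity without a sensitivity parameter).** *Under TALLY, for every $p$, $q$ and $n$,*
$$\mathbb P(\theta\in\mathcal I)\ge1-\alpha.$$
*If the bridge holds with an unknown constant $C$, then for $j=\lceil\log_2C\rceil$,*
$$\mathbb E\,\mathrm{length}(\mathcal I)\le651\,(2C)^3\sqrt{\log(1/\alpha_j)/n}.$$
*Validity extends to dependent units, with target $n^{-1}\sum_i\sum_aq(a\mid Z_i)Y_i(a)$, provided each unit's seed and coins are independent of the past and of that unit jointly.*

The last statement allows the historical model to be retrained after every interaction. No audit of that model is needed.

## 7 Discussion and Conclusion

Seeds supply the provenance that replay lacks. Logs already generated with retained, independent Gumbel-max seeds identify causal effects. For future logs, TALLY lets a key replace archives of models, hidden inputs and per-response probabilities.

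The results have limits. We analyze ideal independent seeds, which a pseudorandom function of the key and request identifier would emulate. Watermarks that hash only preceding tokens reuse seeds and need a separate analysis. We also need the unedited tokens and the target's probabilities, and TALLY must be in place when the data are generated. Two rate questions remain open: the best power of $C$ under the bridge, and a matching upper bound for Gumbel-max sampling under coverage alone.

## A Proofs of the Main Results

### A.1 Gumbel-max identification and estimation

*Proof of Theorem 3.1.* Put $M_t=\min_v\xi_{t,v}/p_t(v)$, so that $\xi_{t,A_t}=p_t(A_t)M_t$. Given $\mathcal F_0$ and the earlier steps, the competitors are independent exponentials with rates $p_t(v)$. Thus $\{A_t=v,M_t>x\}$ has conditional probability $p_t(v)e^{-x}$. Since $p_t$ depends on earlier steps only through their tokens,
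$$\mathbb P(A=a,\ M_t>x_t\text{ for all }t\mid\mathcal F_0)=p(a\mid Z,U)\prod_te^{-x_t}.$$
This proves (2) and the independence claim. For bounded measurable $f$ and real $u$, it follows that
$$\mathbb E\Big[f(Z,A,Y)\prod_t\xi_{t,A_t}^{iu}\Big]=\Gamma(1+iu)^T\,\mathbb E\big[f(Z,A,Y)P_T^{iu}\big].$$
The gamma function has no zeros, so Fourier uniqueness determines the law of $(Z,A,Y,P_T)$. Equality in (1) then identifies $\theta$. ∎

*Proof of Theorem 4.1.* Put $\ell=\log L$, so $|\ell|\le\log C$. By (2), for $|z|\le1/2$,
$$\mathbb E[e^{zX}\mid\mathcal F]=e^{z\ell}\,\Gamma(1-z)^T.$$
Cauchy's formula on a circle $|z|=r\le1/4$ and Fubini's theorem give $\mathbb E[e_j(X)\mid\mathcal F]=\ell^j/j!$. Since $\theta=\mathbb E[Ye^\ell]$, Taylor's theorem gives the bias bound.

For the second moment, use $\log\Gamma(1-z)=\gamma z+\sum_{i\ge2}\zeta(i)z^i/i$, where $\gamma$ is Euler's constant. On $|z|=r$ the linear terms cancel, and
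$$\log\frac{\Gamma(1-2\operatorname{Re}z)}{|\Gamma(1-z)|^2}\le\frac{\pi^2}{12}\left(\frac{4r^2}{1-2r}+\frac{2r^2}{1-r}\right)\le9r^2.$$
Also $e^{2\ell\operatorname{Re}z}\le\sqrt C$. Parseval's identity on the circle therefore gives
$$\mathbb E\sum_je_j(X)^2r^{2j}\le\sqrt C\,e^{9Tr^2}.$$
By Cauchy–Schwarz and $\sum_{j\le k}r^{-2j}\le2r^{-2k}$,
$$\mathbb E[(W^{(k)})^2]\le2\sqrt C\,r^{-2k}e^{9Tr^2}.$$
Take $r^2=k/(16T)$ and use $16e^{9/16}<29$. ∎

### A.2 Lower bounds for local samplers

**Lemma A.1 (Testing bound).** *Take $Z$ constant. Fix a sampler, $q$, the law of $U$, and $p$. For a function $|F(U,a)|\le1$, put*
$$v=\mathbb E\sum_aq(a)F(U,a),\qquad D=\mathbb E\Big[\mathbb E\{F(U,A)\mid A,\xi\}^2\Big].$$
*If $0<\varepsilon\le v/8$, an estimator with root mean squared error at most $\varepsilon$ for all outcome laws requires $n\ge v^2/(64D\varepsilon^2)$.*

*Proof.* Given $U$, let $Y(a)$ be Bernoulli with mean $1/2+sF(U,a)$. Compare $s=0$ with $s=4\varepsilon/v\le1/2$. The estimands differ by $4\varepsilon$, and the law of $(A,\xi)$ is unchanged. The chi-square divergence for one trace is $\chi^2=4s^2D$.

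The estimator's two means differ by at least $2\varepsilon$, and its variance at $s=0$ is at most $\varepsilon^2$. Cauchy–Schwarz gives $4\varepsilon^2\le\varepsilon^2\{(1+\chi^2)^n-1\}$. Hence $n\chi^2\ge\log5>1$. ∎

To bound $D$, let $\mu$ be the law of $(A,\xi)$ and define the signed measure $\nu(\cdot)=\mathbb E[F(U,A);(A,\xi)\in\cdot]$. Then $D=\int(d\nu/d\mu)^2d\mu$. If $\nu\ll\mu_0$ and $\mu\ge\beta\mu_0$ with $\beta>0$, then
$$D\le\beta^{-1}\int(d\nu/d\mu_0)^2\,d\mu_0.\tag{6}$$

*Proof of Theorem 4.2.* Let $q$ have independent Bernoulli$(b)$ tokens, with $b=1/2$ for the bridge and $b=1$ for coverage. Put $\rho=1-d=C^{-1/k}$ and $m=\lfloor T/k\rfloor$. Choose $k$ consecutive disjoint blocks of $m$ positions.

The state $U$ consists of independent fair bits $B_j$ and independent positions $J_j$, uniform in block $j$. Given $U$, historical tokens are independent Bernoulli$(b)$, except that token $J_j$ is Bernoulli$(\rho b)$ when $B_j=1$.

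At an altered position, $q_t(1)/p_t(1)=1/\rho$. If $b=1$, this gives coverage. If $b=1/2$, also $q_t(0)/p_t(0)=1/(1+d)\in[\rho,1]$, so the bridge holds. Define
$$F(U,a)=\prod_{j=1}^ka_{J_j}\{B_j-\rho(1-B_j)\},\qquad\text{so that } v=(bd/2)^k.$$

Let $\mu_0$ be the law of $(A,\xi)$ when $p=q$. The event that all $B_j=0$ gives $\mu\ge2^{-k}\mu_0$. Indexing Bernoulli laws by their means, put
$$R_t=\frac{\kappa_t(1\mid\rho b,\xi_t,\mathsf H_t)}{\kappa_t(1\mid b,\xi_t,\mathsf H_t)},\qquad 0/0=0.$$
Then $0\le R_t\le1$ almost surely. For $b=1/2$ this is monotonicity. For $b=1$ the denominator equals one almost surely.

On the event that all $A_{J_j}=1$, the law of $(A,\xi)$ given $U$ has density $\prod_{j:B_j=1}R_{J_j}$ relative to $\mu_0$. Off this event $F$ vanishes. Averaging over $U$ gives
$$\frac{d\nu}{d\mu_0}=\prod_{j=1}^k\left(\frac1m\sum_{t\in\text{block }j}\psi_t\right),\qquad\psi_t=\tfrac12A_t(R_t-\rho).$$

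Under $\mu_0$, $\mathbb E[A_t\mid\mathsf H_t]=b$ and $\mathbb E[A_tR_t\mid\mathsf H_t]=\rho b$. Thus the $\psi_t$ are martingale differences. Since $R_t^2\le R_t$,
$$\mathbb E[\psi_t^2\mid\mathsf H_t]\le b\rho(1-\rho)/4\le bd/4.$$
Given earlier blocks, each block average has second moment at most $bd/(4m)$. Iterated conditioning and (6) give $D\le(bd/(2m))^k$. Lemma A.1 yields $n\ge(bdm/2)^k/(64\varepsilon^2)$, and $b\ge1/2$ completes the proof. ∎

The marginal of $\nu$ on $A$ is zero in this construction. Without seeds the two outcome laws are therefore indistinguishable, which verifies the first row of Table 1.

*Proof of Corollary 4.3.* Let $k_+$ be the least $k\ge1$ with $C(\log C)^{k+1}/(k+1)!\le\varepsilon/2$. Let $k_-$ be the largest $k$ with $\{(1-C^{-1/k})/4\}^k\ge8\varepsilon$. Both expressions are $\exp\{-(1+o(1))k\log k\}$, so $k_\pm=(1+o(1))k_\varepsilon$.

In the stated regime, $\log k_\pm=o(\log T)$ and $\log(1/\varepsilon)=o(k_\varepsilon\log T)$. In particular $k_\pm\le T$ eventually. Theorem 4.1 gives
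$$N_{\rm br}(\varepsilon)\le\big\lceil8\sqrt C\,(29T/k_+)^{k_+}/\varepsilon^2\big\rceil=T^{(1+o(1))k_\varepsilon}.$$
Theorem 4.2 with $k=k_-$ gives the lower bounds. ∎

### A.3 Correctness and variance of TALLY

*Proof of Theorem 5.1.*

**The algorithm is well defined.** If $g_t=0$, it always emits $v^*$. If $g_t=1$, then $r=p_t\le1/2$ and $b(v)=1/2$. If $0<g_t<1$, then $r(v^*)=1/2$ and the other coordinates of $r$ sum to $1/2$. In that case
$$b(v^*)=p_t(v^*),\qquad b(v)=\frac{1-p_t(v)}{2(1-r(v))}\le1\quad(v\ne v^*).$$
Thus $|c(v)|\le1$, and step 3 uses a valid probability.

**One step.** Condition on $\mathcal F_0$ and all earlier steps. Given $\xi_t$ with $G_t\le g_t$, token $v$ is emitted with probability
$$r(v)\Big\{1+\tfrac12\Big(c(v)-\sum_ur(u)c(u)\Big)\Big\}.\tag{7}$$
Each $c(u)$ has mean zero. Averaging over $\xi_t$ gives $(1-g_t)\mathbf 1\{v=v^*\}+g_tr(v)=p_t(v)$, so the output law is $p$.

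Put $x_v=-\log\{P_{t-1}p_t(v)\}$. Multiply (7) by $\sigma_{t,v}(y)$ and average over the signals. By independence and (4), the result is $\frac12r(v)(1-r(v))b(v)e^{-|y-x_v|}$. When $G_t>g_t$, the output is independent of the signals. Hence
$$\mathbb E\big[\mathbf 1\{A_t=v\}\sigma_{t,v}(y)\mid G_t\big]=\frac{\mathbf 1\{G_t\le g_t\}}{g_t}\,\frac{p_t(v)(1-p_t(v))}4\,e^{-|y-x_v|},\tag{8}$$
read as zero when $g_t=0$.

**Conditioning on the response.** Given $\mathcal F_0$, both $p_t$ and $P_{t-1}$ depend only on earlier tokens. The probability of a response given the seed is therefore a product whose $t$-th factor involves only $\xi_t$. Given $\mathcal F$, the $\xi_t$ are consequently independent. Relative to its prior law, $\xi_t$ has density equal to that factor divided by $p_t(A_t)$. This density is at most $1/p_t(A_t)$.

**Conditional mean.** Suppose $Q_T>0$, since otherwise $W=L=0$. For $y=\log(C/Q_t)$ and $v=A_t$,
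$$e^{-|y-x_v|}=\min\left\{\frac{Q_t}{CP_t},\frac{CP_t}{Q_t}\right\}.$$
Integrate (8) over $G_t\le h_t$, divide by $p_t(A_t)$, and substitute in (5):
$$\mathbb E[W\mid\mathcal F]=Q_T\left(1+\sum_t\eta_t\frac{1-p_t(A_t)}{P_t}\right),\qquad\eta_t=\min\Big\{1,\frac{h_t}{g_t}\Big\}\min\Big\{1,\frac{C^2P_t^2}{Q_t^2}\Big\}.$$
Terms with $g_t=0$ vanish, and we set $\eta_t=1$ for them. Since $0\le\eta_t\le1$, identity (3) proves (i).

Summing coverage over all continuations of a prefix gives $Q_t\le CP_t$. With $h_t=1$, every $\eta_t$ equals one, which proves unbiasedness in (ii).

The bridge likewise holds for every prefix. Apply it to the prefixes $A_{<t}v$ with $v\ne A_t$, and then to $A_{<t}$:
$$1-p_t(A_t)\le\frac{CQ_{t-1}}{P_{t-1}}\{1-q_t(A_t)\}\le C^2\{1-q_t(A_t)\}.\tag{9}$$
Since $g_t\le\min\{1,2(1-p_t(A_t))\}$, we obtain $g_t\le h_t$. Again every $\eta_t$ equals one, which proves unbiasedness in (iii).

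**Second moments.** Conditional independence gives
$$\operatorname{Var}(W\mid\mathcal F)\le16C^2\sum_t(Q_T/Q_t)^2\,\mathbb P(G_t\le h_t\mid\mathcal F).\tag{10}$$
This is at most $16C^2T$. Under coverage $\mathbb EL^2\le C\,\mathbb EL=C$, which proves (ii).

Under the bridge, we claim that
$$\mathbb P(G_t\le h_t\mid\mathcal F)\le4C^2\{1-q_t(A_t)\}.\tag{11}$$
If $p_t(A_t)\ge1/2$, the density bound makes the left side at most $2h_t$. Otherwise (9) shows that the right side exceeds one. Finally, (3) applied to $q$ gives
$$\sum_t\frac{Q_T}{Q_t}\{1-q_t(A_t)\}=1-Q_T.\tag{12}$$
Since $Q_T/Q_t\le1$, equations (10)–(12) give $\operatorname{Var}(W_{\rm br}\mid\mathcal F)\le64C^4$. Adding $\mathbb EL^2\le C$ proves (iii). ∎

### A.4 Optimality among one-pass samplers

*Proof of Theorem 5.2.* For the bridge, apply Lemma A.1 with $p=q$ and $F\equiv1$.

For coverage, put $M=\lfloor C/2\rfloor$ and $m=\lfloor T/2\rfloor\ge M\ge1$. The alphabet consists of the signs $\pm1$ and a set $\mathcal M$ of $M$ other symbols. Consider a string $a$ whose first $m$ tokens lie in $\mathcal M$ and whose remaining tokens are signs. Let $q$ be the point mass at $a$. We choose $a$ below.

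Let $U=(B,J,K)$ have independent coordinates, uniform on $\{0,1,2\}$, $\{1,\dots,m\}$ and $\{m+1,\dots,2m\}$ respectively. Set $p_t=\delta_{a_t}$, with two exceptions:

- If $B\ge1$, then $p_J$ is uniform on $\mathcal M$.
- If $B=2$, then $p_K$ is uniform on $\{\pm1\}$.

Coverage holds because $p(a\mid U)\ge1/(2M)\ge1/C$. Take
$$F(U,a')=\mathbf 1\{a'=a\}\big(\mathbf 1\{B=2\}-\tfrac12\mathbf 1\{B=1\}\big),\qquad v=1/6.$$

Define functions of the seed by
$$\varphi_j=\mathbb P(A_j=a_j\mid\xi,B=1,J=j),$$
$$\chi_{j,t}=\mathbb E[\mathbf 1\{A_j=a_j\}A_t\mid\xi,B=2,J=j,K=t].$$
Through step $j$, the sampler receives the same inputs when $B=1$ and when $B=2$. Thus $|\chi_{j,t}|\le\varphi_j$. Given the seed and state, the probability of $A=a$ is $1$, $\varphi_j$, or $(\varphi_j+a_t\chi_{j,t})/2$ according as $B=0$, $1$, or $2$.

Let $\mu_0$ be the product of $\delta_a$ and the seed law. With bars denoting averages over $j$,
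$$\mu\ge\mu_0/3,\qquad\frac{d\nu}{d\mu_0}=\frac1{6m}\sum_{t=m+1}^{2m}a_t\bar\chi_t,\qquad|\bar\chi_t|\le\bar\varphi.$$

Now draw the coordinates of $a$ independently and uniformly from their allowed sets, and fix the seed. When $p_j$ is uniform, the sampler's law for $A_j$ depends on $a$ only through $a_{<j}$. Hence $\varphi_j$ is a function of $a_{\le j}$ with conditional mean $1/M$ given $a_{<j}$. The martingale differences $\varphi_j-1/M$ have variance at most $1/M$, so
$$\mathbb E_a\bar\varphi^2\le\frac1{M^2}+\frac1{mM}\le\frac2{M^2}.$$

Likewise $\bar\chi_t$ depends only on $a_{<t}$, so the terms $a_t\bar\chi_t$ are martingale differences. It follows that $\mathbb E_a(\sum_ta_t\bar\chi_t)^2\le2m/M^2$. After integrating over the seed, some fixed $a$ satisfies
$$\int(d\nu/d\mu_0)^2d\mu_0\le\frac1{18mM^2}.$$
For this $a$, (6) gives $D\le1/(6mM^2)$. Lemma A.1 yields $n\ge mM^2/(384\varepsilon^2)$. Finally use $m\ge T/3$ and $M\ge C/4$. ∎

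### A.5 Finite-sample inference

*Proof of Theorem 6.1.* Fix $j$ and suppress it. Write $W=Q_T+\sum_t\beta_ts_t$, where the $s_t$ are the telegraph values in (5) and $\beta_t\ge0$. Then $H=Q_T+\sum_t\beta_t$.

Condition on $\mathcal F$ and all $G_t$. The $\beta_t$ are then fixed, and the signs $s_t$ are independent. By (8), their means are nonnegative. The conditional mean $\bar W$ of $W$ therefore lies in $[0,H]$. Hoeffding's lemma and $\sum_t\beta_t^2\le H^2$ give, for $\lambda>0$,
$$\mathbb E\big[e^{\lambda YW-\lambda^2H^2}\mid\mathcal F,G_1,\dots,G_T\big]\le e^{\lambda Y\bar W-\lambda^2H^2/2}\le1+\lambda Y\bar W.$$
The last step uses $e^{x-x^2/2}\le1+x$ for $x=\lambda Y\bar W\in[0,\lambda H]$. Theorem 5.1(i) now implies
$$\mathbb E\big[e^{\lambda YW-\lambda^2H^2}\mid\mathcal F_0\big]\le1+\lambda\sum_aq(a\mid Z)Y(a).\tag{13}$$

For iid units, the unconditional expectation is at most $1+\lambda\theta\le e^{\lambda\theta}$. Multiply over units and apply Markov's inequality:
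$$\mathbb P\{\mathbb P_n(YW_j)-\Delta_j>\theta\}\le\alpha_j.$$
The same argument with $1-Y$ controls the upper endpoint. Since $\sum_j2\alpha_j=\alpha$, validity follows.

For dependent units, (13) also holds conditionally on the past. Put $\theta_i=\sum_aq(a\mid Z_i)Y_i(a)$. The running product of $\exp\{\lambda(Y_iW_i-\theta_i)-\lambda^2H_i^2\}$ over units is then a nonnegative supermartingale. The same Markov bound applies with target $n^{-1}\sum_i\theta_i$.

Finally, suppose the bridge holds with constant $C$. It also holds with $C'=2^j\in[C,2C]$. By (11) and (12), $\mathbb E[H_j\mid\mathcal F]\le16C'^3$. The calculation in (10) gives $\operatorname{Var}(H_j\mid\mathcal F)\le64C'^4$, so $\mathbb EH_j^2\le320C'^6$. Also $\mathbb EW_j=1$ and $\mathbb EW_j^2\le65C'^4$. Therefore
$$\mathbb E\,\mathrm{length}(\mathcal I)\le\mathbb E|1-\mathbb P_nW_j|+2\,\mathbb E\Delta_j\le\frac{\sqrt{65}\,C'^2}{\sqrt n}+642\,C'^3\sqrt{\frac{\log(1/\alpha_j)}n}.$$
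Since $\log(1/\alpha_j)\ge1$, this is at most the stated bound. ∎
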